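# A Weyl Bound for Attention in at Most Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention head defines a joint distribution $\pi$ on query–key pairs. We ask whether this distribution can be concentrated and still form an expander. Concentration is measured by the fidelity $F=\|\sqrt\pi\|^2$, which equals $s/n$ when each of $n$ queries spreads evenly over $s$ keys and each key serves $s$ queries. Expansion is measured by the normalised singular values $1=\sigma_1\ge\sigma_2\ge\cdots$. In head dimension $d\le2$ we prove $1-\sigma_r=O((rF)^{2/d})$ for arbitrary coordinates and key biases. For $d=3$, with $n$ keys, no biases and polynomially bounded scores, the same bound holds up to a factor $O(\log^4 n)$. All three exponents are optimal, and no such bound holds for $d=4$, or for $d=3$ with biases. Under the hypotheses of the upper bounds, concentrated attention is also nearly block diagonal. The proofs draw a random walk on query–key pairs on the sphere and control its crossings by $F$.

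## 1 Introduction

Queries $q_1,\dots,q_m\in\mathbb R^d$, keys $k_1,\dots,k_n\in\mathbb R^d$ and key biases $b_j\in\mathbb R$ define the attention matrix

$$A_{ij}=\frac{e^{\langle q_i,k_j\rangle+b_j}}{\sum_t e^{\langle q_i,k_t\rangle+b_t}}. \tag{1}$$

Ordinary attention is *unbiased*, meaning $b=0$. Assume $m,n\ge2$ and give the queries positive probabilities $\mu_i$, usually uniform. Put $\pi_{ij}=\mu_iA_{ij}$ and $\nu_j=\sum_i\pi_{ij}$.

Let $1=\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A:L^2(\nu)\to L^2(\mu)$. Then $1-\sigma_2$ is the spectral gap of the bipartite graph with weights $\pi$. If $1-\sigma_r$ is small, an $r$-dimensional space of value vectors passes through the head with almost no loss of norm.

The *fidelity* of the head is

$$F=\big\|(\sqrt{\pi_{ij}})\big\|_{\rm op}^2=\max_{\alpha,\beta}\Big(\sum_{i,j}\sqrt{\pi_{ij}\alpha_i\beta_j}\Big)^2, \tag{2}$$

where $\alpha,\beta$ range over probability vectors. The quantity $-\log F$ is a Rényi mutual information of order $1/2$ [14]. If $m=n$, $\mu$ is uniform, and all row and column sums of $(\sqrt{A_{ij}})$ are at most $\sqrt s$, then $F\le s/n$.

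Uniform attention has gap one and fidelity one. A bounded-degree expander has constant gap and fidelity $O(1/n)$. In which dimensions can attention behave like the latter?

The three-dimensional attention algorithm of Mausberg [16] rests on the linear size of convex hulls in $\mathbb R^3$. These hulls are also planar, and planar graphs expand poorly. It is not clear that $A$ inherits this property. It has no zero entries, its important keys may lie inside the hull, and queries of different lengths see the hull at different resolutions. We show that the property survives, with a different exponent.

Throughout, $c,C>0$ are absolute constants that may change between occurrences.

▶ **Theorem 1.1 (Weyl bound).** *Let $2\le r\le\min(m,n)$.*

*(a) If $d\in\{1,2\}$, then for arbitrary coordinates and biases,*
$$1-\sigma_r\le C\,(rF)^{2/d}.$$

*(b) If $d=3$, the head is unbiased, and $|\langle q_i,k_j-k_{j'}\rangle|\le R$ for all $i,j,j'$, then*
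$$1-\sigma_r\le C\Lambda^2(rF)^{2/3},\qquad \Lambda=\ln n\cdot\ln(R+2).$$

For the coordinates allowed in [16], $\Lambda^2=O(\log^4n)$. Part (a) covers every entropic optimal transport plan with quadratic cost between finitely supported measures in the plane. There $\sigma_2^2$ is the leading nontrivial eigenvalue of the linearised Sinkhorn iteration; see [11] for uniform marginals. This eigenvalue is therefore at least $1-CF$, for all such marginals and every regularisation strength.

▶ **Theorem 1.2 (Optimal exponents and the threshold).** *The following instances exist, each with uniform $\mu$, $n/2\le m\le2n$, coordinates bounded by $n^5$, and $F=O(1/n)$.*

*(a) For $d\in\{1,2\}$ and large $n=L^d$, a biased instance with $1-\sigma_r\ge c(rF)^{2/d}$ for all $2\le r\le\min(m,n)$.*

*(b) For $r,L\ge2$ with $n=(r-1)L^3$ large, an unbiased three-dimensional instance with $1-\sigma_r\ge c(rF)^{2/3}$.*

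*(c) For infinitely many $n$, an unbiased four-dimensional instance, and a biased three-dimensional instance, with $1-\sigma_2\ge c$.*

The geometry behind Theorem 1.1 also gives separators.

▶ **Theorem 1.3 (Block structure).** *Put $\kappa=F$ under the hypotheses of Theorem 1.1(a), and $\kappa=\Lambda^3F$ under those of Theorem 1.1(b). For every $\eta\in[F,1]$, the queries and keys can be partitioned into blocks, each of $\mu$-mass and $\nu$-mass at most $\eta$, so that pairs in different blocks have total $\pi$-mass at most $C\sqrt{\kappa/\eta}$.*

Restricting each softmax to its own block therefore has mean error $O(\sqrt{\kappa/\eta})$ for all values in $[-1,1]$; a block without keys returns zero. Suppose $m=n$, $\mu$ is uniform, $F\le s/n$ and $R=n^{O(1)}$. Then blocks of $O(s\varepsilon^{-2}\log^6n)$ queries give mean error $\varepsilon$ for an unbiased three-dimensional head. The examples in Theorem 1.2(c) have no such decomposition.

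**Previous work.**

Gupta, Huang, Saha, Xu and Ye [7] compute fixed-dimensional attention in subquadratic time by ignoring keys far below the row maximum. Mausberg [16] obtains time $n^{1+o(1)}$ for $d=3$. Huang and Chen [9] obtain $\widetilde O(n)$ for $d\le3$, together with bounds in all fixed dimensions. We use the truncation of [7]. From [16] we take the idea of using dyadic bins to group near-maximal pairs into rectangles, at a constant-factor cost in score deficit. Dahlem, Maniloff and Misiura [4] study the conductance of attention graphs as a diagnostic. We know of no earlier worst-case bound relating the gap, the concentration and the head dimension.

Theorem 1.1 parallels the eigenvalue bounds for surfaces of Hersch [8] and Korevaar [13]. Bounds in terms of volume alone fail for manifolds of dimension three [3]. Discrete versions are known for planar graphs [20, 10], graphs on surfaces [1] and string graphs [15]. These depend on degrees and on the topology of the support, so they do not control a weighted complete bipartite graph. Section 3 uses the circle-packing method of Spielman and Teng [20] and the annuli of Grigor'yan, Netrusov and Yau [6].

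Obtaining separators from few crossings is classical [18], and one-sided crossing conditions appear in [2, 5]. The map $(q,k)\mapsto q+k$ is Minty's parametrisation of monotone sets [17]. Theorem 1.2(c) is a direct use of neighbourly polytopes, which Sanford, Hsu and Telgarsky [19] applied to sparse attention. Our contributions are the crossing estimates of Sections 4 and 5, their weighted spectral consequence, and the examples attaining exponent $2/3$.

**How planarity enters.**

Consider the walk on pairs $(q,k)$ that resamples either the query or the key. For $d=2$, draw the pair at $q+k$. Two steps of the walk can cross only if they contain pairs $(q,k)$ and $(q',k')$ with $\langle q-q',k-k'\rangle\le0$. Exchanging the keys of such pairs does not decrease the product of their probabilities. This bounds the operator norm of the crossing relation by $O(F)$, and a circle packing turns that bound into test functions.

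For $d=3$, a similar map draws the significant pairs on the sphere, but queries now have different temperatures. We bound the total mass of *warmer* pairs that conflict with any given pair. There is no matching bound for colder pairs, and this asymmetry produces the exponent $2/3$.

## 2 Flags, moves and charts

A *flag* is a pair $e=(i,j)$, with mass $\pi(e)=\pi_{ij}$. Let $\Omega$ be the set of flags. The squared row and column norms of $(\sqrt{\pi_{ij}})$ are $\mu_i$ and $\nu_j$. Hence

$$\pi(e),\ \mu_i,\ \nu_j\le F,\qquad F\ge1/n. \tag{3}$$

A *move* $\gamma=\{e,e'\}$ consists of two distinct flags with a common query $i$ or a common key $j$. Its weight $w_\gamma$ is $\pi(e)\pi(e')/\mu_i$ or $\pi(e)\pi(e')/\nu_j$, respectively. Define

$$\mathcal E(f)=\sum_{\gamma=\{e,e'\}}w_\gamma\,(f(e)-f(e'))^2 .$$

The moves at $e$ have total weight at most $2\pi(e)$. With norms taken in $L^2(\pi)$, this gives

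$$\sum_{\gamma=\{e,e'\}}w_\gamma\,(f(e)+f(e'))^2\le4\|f\|^2. \tag{4}$$

▶ **Lemma 2.1 (Test functions).** *Let $r\le\min(m,n)$. If $r$ nonzero functions on $\Omega$ have disjoint supports and satisfy $\mathcal E(f)\le\lambda\|f\|^2$, then $1-\sigma_r\le2\lambda$.*

**Proof.** Let $U$ and $V$ be the natural isometries of $L^2(\mu)$ and $L^2(\nu)$ into $L^2(\pi)$. The form $\mathcal E$ is a sum of two mean conditional variances, so its operator is $2I-UU^*-VV^*$. The nonzero eigenvalues of $UU^*+VV^*$ are those of
$$\begin{pmatrix}I&A\\A^*&I\end{pmatrix},$$
whose $r$th largest eigenvalue is $1+\sigma_r$. Thus the $r$th smallest eigenvalue of $\mathcal E$ is $1-\sigma_r$.

At most two of the given functions change along any move. Hence $\mathcal E(f)\le2\lambda\|f\|^2$ on their span, and the min–max principle applies. ◀

A *chart* on $\Omega_0\subseteq\Omega$ consists of a map $z:\Omega_0\to\mathbb R^3\setminus\{0\}$ and a symmetric relation $D$ on $\Omega_0$ with two properties:

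1. For each move $\{e,e'\}\subseteq\Omega_0$, the segment $[z(e),z(e')]$ avoids zero. Its radial projection to the sphere is called the *arc* of the move.
2. If the arcs of two moves meet, then some end of one is $D$-related to some end of the other.

A chart restricts to any subset of $\Omega_0$. Write $\|D\|$ for the operator norm of the matrix $\big(\sqrt{\pi(e)\pi(e')}\,D(e,e')\big)$.

## 3 Test functions from a circle packing

Fix a chart and positive integers $N_\gamma$ for its moves. Perturb the points $z(e)$ generically, by so little that disjoint arcs remain disjoint. Then no arc passes through another flag, two arcs cross at most once, and no three arcs share a crossing. Let $X$ be the $0$–$1$ matrix recording which pairs of moves cross.

Replace the arc of $\gamma$ by $N_\gamma$ nearby copies with the same ends. Arrange that each pair of copies of two crossing arcs crosses once, with no other crossings. Any flags outside $\Omega_0$ may be added as isolated points. We call the result the *thickened drawing*.

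We use two published results.

- **Circle packing** [12]. The vertices of a finite planar graph can be represented by closed discs in the plane with disjoint interiors, so that adjacent vertices have tangent discs.
- **Disjoint annuli** [6, Theorem 1.1]. For a finite non-atomic Borel measure of mass $p$ on $\mathbb R^2$ and an integer $t\ge1$, there are $t$ annuli $\{a\le|x-x_0|<b\}$, each of measure at least $c_0p/t$, whose enlargements $\{a/2\le|x-x_0|<2b\}$ are disjoint. Here $a=0$ is allowed and $c_0>0$ is absolute.

▶ **Lemma 3.1 (Functions with small oscillation).** *Suppose the flags of a thickened drawing have total mass $p$, and $tF\le cp$. There are $t$ disjointly supported functions from these flags to $[0,1]$, each with the following properties.*

1. *It equals one on a set of mass at least $cp/t$.*
2. *There are numbers $o_v\ge0$, indexed by flags and crossings, with $\sum_vo_v^2\le C$. The change of the function along any copy of a move is at most the sum of $o_v$ over the ends and crossings of that copy.*

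**Proof.** Make every crossing a vertex, and represent the resulting planar graph by discs. Spread the mass of each flag uniformly over its disc. Choose $2t$ annuli for this measure. For each annulus, let $\varphi$ equal one on it, vanish outside its enlargement, and interpolate linearly in the radius between them.

Choose independent uniform points $x_e$ in the flag discs and put $f(e)=\varphi(x_e)$. These $2t$ functions have disjoint supports. The mass of flags whose point lands in a given annulus has mean $M\ge c_0p/(2t)$ and variance at most $FM$. By Chebyshev's inequality it is at least $M/2$ with probability at least $1-4F/M\ge1/2$, provided $c$ is small. Some outcome therefore gives $t$ functions with property 1.

Let $o_v$ be the oscillation of $\varphi$ on the disc of $v$. Consecutive discs along a copy are tangent, which bounds the change of $f$.

It remains to bound $\sum_v o_v^2$. The function $\varphi$ is a difference of at most two $[0,1]$-valued functions, each vanishing outside a ball of some radius $\rho$ and having Lipschitz constant $2/\rho$. Consider one of them. On a disc of radius $\tau$ meeting its ball, its oscillation is at most $4\min(\tau,\rho)/\rho$. That disc contains a disc of radius $\min(\tau,\rho)$ inside the concentric ball of radius $3\rho$. Comparing areas gives $\sum\min(\tau,\rho)^2\le9\rho^2$. Hence $\sum_vo_v^2\le576$. ◀

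▶ **Lemma 3.2 (Spectral bound from a chart).** *For every chart on $\Omega_0$ and every $r\le\min(m,n)$,*
$$1-\sigma_r\le C\big(rF+r\|D\|+\pi(\Omega\setminus\Omega_0)\big).$$

**Proof.** Put $K=F+\|D\|$. We may assume $rF$ is below a small constant, since $1-\sigma_r\le1$.

Let $W$ and $\Pi$ be the diagonal matrices of move weights and flag masses in the chart, and let $B$ be its flag–move incidence matrix. The chart property gives $X\le B^{\mathsf T}DB$ entrywise. By (4), $\|\Pi^{-1/2}BW^{1/2}\|^2\le4$. Hence $\|W^{1/2}XW^{1/2}\|\le4K$, and $WX$ has spectral radius at most $4K$.

The positive vector $N=\sum_{t\ge0}(WX/(5K))^t\mathbf 1$ satisfies $WXN<5KN$ in every coordinate. Approximate it by a rational vector and scale, so that the $N_\gamma$ are positive integers satisfying the same inequalities. In the resulting thickened drawing, each copy of $\gamma$ has $t_\gamma=(XN)_\gamma$ crossings, and

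$$w_\gamma t_\gamma/N_\gamma\le5K. \tag{5}$$

Apply Lemma 3.1 to all of $\Omega$, with $t=2r$. For each function obtained, and each copy of $\gamma=\{e,e'\}$, Cauchy–Schwarz gives
$$(f(e)-f(e'))^2\le3o_e^2+3o_{e'}^2+3t_\gamma\sum_{x\text{ crossing on the copy}}o_x^2 .$$
Average over the copies, multiply by $w_\gamma$, and sum over $\gamma$. Every crossing lies on two copies. By (3) and (5), the moves inside $\Omega_0$ contribute at most $(6F+30K)\sum_vo_v^2\le CK$ to $\mathcal E(f)$.

The remaining moves weigh at most $2\pi(\Omega\setminus\Omega_0)$, and each affects at most two functions. Thus $r$ of the functions receive at most $4\pi(\Omega\setminus\Omega_0)/r$ each from these moves. All have $\|f\|^2\ge c/r$, so Lemma 2.1 finishes the proof. ◀

▶ **Lemma 3.3 (Balanced cut from a chart).** *Let a chart have domain of mass $p\ge CF$. Suppose $(\pi\otimes\pi)(D)\le Kp$, where $K\ge F$. The domain splits into two parts, each of mass at least $cp$, joined by moves of total weight at most $C\sqrt{Kp}$.*

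**Proof.** Take $N_\gamma=\lceil Mw_\gamma\rceil$, with $M$ so large that $N_\gamma\le2Mw_\gamma$. The number of crossings is at most
$$4M^2\sum_{\gamma,\gamma'}w_\gamma w_{\gamma'}X_{\gamma\gamma'}\le16M^2(\pi\otimes\pi)(D)\le16M^2Kp .$$
Apply Lemma 3.1 with $t=2$, and let $f$ be the first function. Averaging over copies and using Cauchy–Schwarz gives
$$\sum_\gamma w_\gamma|f(e)-f(e')|\le2\sum_e\pi(e)o_e+\frac2M\sum_{x\text{ crossing}}o_x\le C\sqrt{Fp}+C\sqrt{Kp}.$$
The left side is the mean weight cut by $\{f>\tau\}$, for $\tau$ uniform in $(0,1)$. Each such set contains the flags where the first function equals one, and excludes those where the second equals one. ◀

## 4 Planar crossings are controlled by the fidelity

▶ **Lemma 4.1 (Planar chart).** *If $d\le2$, with arbitrary biases, there is a chart on all of $\Omega$ with $\|D\|\le F$.*

**Proof.** Pad one-dimensional vectors with a zero. Put $z(i,j)=(q_i+k_j,1)$, and relate two flags when

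$$\langle q_i-q_{i'},\,k_j-k_{j'}\rangle\le0. \tag{6}$$

Along a move, one of the vectors $q,k$ is fixed and the other varies affinely. If two arcs meet, their interpolated vectors satisfy $q+k=q'+k'$, so
$$\langle q-q',k-k'\rangle=-|q-q'|^2\le0 .$$
The left side is affine in each of the two interpolation parameters separately. It is therefore nonpositive at some pair of ends. This proves the chart property.

By (1), condition (6) is equivalent to $\pi_{ij}\pi_{i'j'}\le\pi_{ij'}\pi_{i'j}$. Put $S=(\sqrt{\pi_{ij}})$. For nonnegative $m\times n$ arrays $Y,Z$,
$$\sum_{(i,j)\,D\,(i',j')}Y_{ij}Z_{i'j'}S_{ij}S_{i'j'}\le\sum_{i,j,i',j'}Y_{ij}Z_{i'j'}S_{ij'}S_{i'j}=\operatorname{tr}(Y^{\mathsf T}SZ^{\mathsf T}S).$$
The trace is at most $\|S\|_{\rm op}^2\|Y\|_{\rm Frob}\|Z\|_{\rm Frob}$. Hence $\|D\|\le F$. ◀

## 5 A flag conflicts with little warmer mass

Assume the hypotheses of Theorem 1.1(b), and suppose the keys affinely span $\mathbb R^3$. Translating the keys leaves $A$ and $R$ unchanged. So does applying an invertible linear map to the keys and its inverse transpose to the queries. By John's theorem we may thus assume that the hull of the keys contains the unit ball and lies in the ball of radius three.

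Put
$$h_i=\max_j\langle q_i,k_j\rangle,\qquad \Delta_{ij}=h_i-\langle q_i,k_j\rangle,\qquad T=2\ln n .$$
Then $|q_i|\le h_i\le R$ and $0\le\Delta_{ij}\le4h_i$. We call a query *warmer* when its $h_i$ is smaller.

▶ **Lemma 5.1 (Rectangles of small deficit).** *If $M\ge1$ and $\Delta_{ij}\le M$ on $I\times J$, then $\pi(I\times J)\le CM^3F$.*

**Proof.** Fix $j_0\in J$. The vectors $(\langle q_i,k_j-k_{j_0}\rangle)_{j\in J}$, for $i\in I$, have maximum norm at most $M$ and span at most three dimensions. A volume argument splits $I$ into at most $(1+2M)^3$ classes, each within distance one of a representative.

On such a class $I'$ we can write $\pi_{ij}=x_iy_je^{t_{ij}}$, with $x_i,y_j>0$ and $|t_{ij}|\le1$. The operator norm is monotone on nonnegative matrices, so
$$F\ge e^{-1}\big\|(\sqrt{x_iy_j})_{I'\times J}\big\|_{\rm op}^2=e^{-1}\sum_{I'\times J}x_iy_j\ge e^{-2}\pi(I'\times J).$$
Sum over the classes. ◀

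Define $\Omega_0=\{(i,j):h_i\ge2T,\ \Delta_{ij}\le T\}$. Because the head is unbiased, $A_{ij}\le e^{-\Delta_{ij}}$. Flags with deficit above $T$ therefore have mass at most $ne^{-T}=1/n\le F$. Lemma 5.1, with $M=8T$, covers all rows with $h_i<2T$. Thus

$$\pi(\Omega\setminus\Omega_0)\le CT^3F. \tag{7}$$

For $h_i\ge2T$ put $u_i=q_i/h_i$, so that $|u_i|\le1$. Define the *slack* $s(u,k)=1-\langle u,k\rangle$. Then $s(u_i,k_j)=\Delta_{ij}/h_i\ge0$, and on $\Omega_0$ this is at most $T/h_i\le1/2$. We write flags of $\Omega_0$ as $(u,k)$.

▶ **Lemma 5.2 (Spherical chart).** *The map $z(u,k)=u+k$ is a chart on $\Omega_0$ for the relation*

$$s(u,k')+s(u',k)\le2s(u,k)+2s(u',k'). \tag{8}$$

**Proof.** Slack varies affinely along a move, so it stays in $[0,1/2]$. In particular $\langle u,k\rangle>0$, and hence $u+k\ne0$.

If two arcs meet, their interpolated vectors satisfy $u+k=t(u'+k')$ for some $t>0$. Then $\langle u-tu',k-tk'\rangle=-|u-tu'|^2\le0$. Write $s=s(u,k)$ and $s'=s(u',k')$. Expanding and dividing by $t$ gives
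$$\langle u,k'\rangle+\langle u',k\rangle\ge\frac{1-s}t+t(1-s')\ge2\sqrt{(1-s)(1-s')}\ge2-2s-2s'.$$
This is (8) at the meeting point. Both sides of (8) are affine in each interpolation parameter separately, so (8) also holds at some pair of ends. ◀

The flags related to a fixed flag will reduce to the following problem in the plane.

▶ **Lemma 5.3 (Nearly perpendicular pairs).** *Let $\mathcal X,\mathcal Y$ be finite lists of vectors in $\mathbb R^2$ of norm at most nine. Suppose $\varepsilon>0$ and $\langle x,y\rangle\ge-\varepsilon$ on $\mathcal X\times\mathcal Y$. The pairs with $\langle x,y\rangle\le\varepsilon$ can be covered by $O(\ln^2(2+1/\varepsilon))$ rectangles on which $\langle x,y\rangle\le400\varepsilon$.*

**Proof.** Pairs containing a vector of norm at most $\varepsilon$ lie in two suitable rectangles. Sort the other vectors into dyadic bins by norm, with $O(\ln(2+1/\varepsilon))$ bins on each side. Fix bins $\rho\le|x|<2\rho$ and $\tau\le|y|<2\tau$, and put $\omega=\varepsilon/(\rho\tau)$. If $\omega\ge1/100$, their whole product is a suitable rectangle.

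Otherwise every pair from these bins has cosine at least $-\omega$, and every pair to be covered has cosine in $[-\omega,\omega]$. For such a pair, the signed angle from $x$ to $y$ is within $2\omega$ of $\pm\pi/2$. Form eight groups according to this sign and the quadrant of $x$.

Take $(x,y)$ and $(x',y')$ in one group. Name them so that $x'$ lies at angle $\alpha\in[0,\pi/2]$ from $x$ in the direction of the group's sign. The cosine between $x$ and $y'$ is $-\sin(\alpha+\xi)$ for some $|\xi|\le2\omega$. It is at least $-\omega$, which forces $\alpha\le4\omega$.

Consequently, any $x$ and any $y$ occurring in the group are within $6\omega$ of perpendicular. Their inner product is at most $4\rho\tau\cdot6\omega=24\varepsilon$, so each group lies in one suitable rectangle. ◀

Write $e\to e'$ if the flags $e,e'\in\Omega_0$ satisfy (8) and their support values satisfy $h\le h'$. Every related pair is oriented in at least one direction.

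▶ **Lemma 5.4 (One-sided conflict bound).** *For every $e'\in\Omega_0$,*
$$\pi\{e:e\to e'\}\le C\Lambda^3F.$$

**Proof.** Let $e'=(u',k')$ have support value $h'$ and slack $s'$. Sort the flags $e\to e'$ into classes $\beta\le h<2\beta$, where $\beta=2^t\cdot2T\le h'$ and $t\ge0$ is an integer. There are $O(\ln(R+2))$ classes.

Fix one, and put $\delta=4T/\beta\le2$. Both $e$ and $e'$ have slack at most $\delta/4$. By (8), the class lies in $I\times J$, where
$$I=\{i:\beta\le h_i<2\beta,\ s(u_i,k')\le\delta\},\qquad J=\{j:s(u',k_j)\le\delta\}.$$

In the plane perpendicular to $u'$, let $x_i=u_i\times u'$, and let $y_j$ be the orthogonal projection of $k'\times k_j$. Their norms are at most one and nine. Write $a=s(u_i,k')$, $b=s(u',k_j)$ and $s=s(u_i,k_j)$. The Binet–Cauchy identity gives
$$\langle x_i,y_j\rangle=(1-a)(1-b)-(1-s)(1-s')=(1-s')s+s'-(a+b-ab).$$
On $I\times J$ we have $0\le a,b\le\delta\le2$, and hence $0\le a+b-ab\le2\delta$. Also $0\le s'\le\min(\delta,1/2)$. Therefore

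$$s/2-2\delta\le\langle x_i,y_j\rangle\le s+\delta. \tag{9}$$

All these inner products are at least $-2\delta$, and those of flags in the class are at most $2\delta$. Apply Lemma 5.3 with $\varepsilon=2\delta$. Since $1/\delta\le R$, it covers the class by $O(\ln^2(R+2))$ rectangles inside $I\times J$.

On each rectangle, (9) gives $s\le C\delta$, and so $\Delta_{ij}\le2\beta s\le CT$. Lemma 5.1 bounds its mass by $CT^3F$. Summing over rectangles and classes proves the claim. ◀

## 6 The upper bounds and their proofs

**Proof of Theorem 1.1.** For $d=2$, combine Lemmas 3.2 and 4.1.

For $d=1$, we may assume $rF\le1/8$. Sort the flags by $q_i+k_j$, breaking ties arbitrarily. Let $G(e)$ be the total mass up to and including $e$, and let $g(e)$ be the mass of flags related to $e$ by (6). Lemma 4.1 gives $\|g\|\le\|D\|\le F$.

A flag lying between the ends of a move is related to one of those ends, by the interpolation argument in Lemma 4.1. Thus $|G(e)-G(e')|\le g(e)+g(e')$ along each move, and (4) gives $\mathcal E(G)\le4F^2$.

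Divide $[0,1]$ into $2r$ equal intervals. Compose $G$ with the symmetric tent function of height one on each interval. The resulting functions have disjoint supports and total energy at most $2(4r)^2\mathcal E(G)\le128r^2F^2$. Each is at least $1/2$ on a set of mass at least $1/(4r)-F\ge1/(8r)$. Hence $r$ of them satisfy $\mathcal E(f)\le Cr^2F^2\|f\|^2$, and Lemma 2.1 applies.

For $d=3$, put $K=C\Lambda^3F$, with $C$ so large that $K$ dominates $F$, the bound in (7), and the bound in Lemma 5.4. We may assume $rK\le1$. If the keys lie in a plane, translating them and projecting the queries reduces to $d=2$, which gives a stronger bound.

Otherwise use the spherical chart. For a parameter $\theta>0$, remove every flag $e$ with $\pi\{e':e\to e'\}>\theta$. The directed relation has $(\pi\otimes\pi)$-mass at most $K$, so the removed flags have mass at most $K/\theta$.

On the remaining flags, the directed relation has weighted column sums at most $K$ and weighted row sums at most $\theta$. The Schur test bounds its norm by $\sqrt{K\theta}$. The restricted chart therefore has $\|D\|\le2\sqrt{K\theta}$, and Lemma 3.2 gives
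$$1-\sigma_r\le C\big(rK+r\sqrt{K\theta}+K/\theta\big).$$
Choose $\theta=K^{1/3}r^{-2/3}$. Each term in parentheses is then at most $(rK)^{2/3}$. ◀

**Proof of Theorem 1.3.** Put $K=C\kappa\ge F$. Lemma 4.1, or Lemmas 5.2 and 5.4 with (7), give a chart satisfying
$$\pi(\Omega\setminus\Omega_0)\le K,\qquad(\pi\otimes\pi)(D\cap U^2)\le K\pi(U)\quad\text{for all }U\subseteq\Omega_0 .$$
If $\eta\le CK$, make every query and key its own block; by (3), the claim is then trivial.

Otherwise start from $\Omega_0$ and apply Lemma 3.3 until every part has mass at most $\eta/2$. Charge the cut of a part of mass $p$ to its flags, at rate $C\sqrt{K/p}$ per unit mass. The successive split parts containing a flag shrink geometrically and have mass above $\eta/2$. The total cut weight is therefore $O(\sqrt{K/\eta})$. Making each flag outside $\Omega_0$ a separate part adds at most $2K$.

Assign a query to a part if that part contains more than half the mass of its row. Assign keys in the same way using columns. Give every unassigned query or key its own block. All blocks then have $\mu$-mass and $\nu$-mass at most $\eta$.

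Suppose the query and key of a flag $e$ lie in different blocks. At least one of them was not assigned to the part containing $e$, so the cut moves at $e$ weigh at least $\pi(e)/2$. Such flags have total mass at most four times the cut weight. ◀

## 7 Scope and remaining questions

The theorems concern the singular values of one head. They do not bound the mixing of powers of $A$, which also depends on how queries are identified with keys, or of several heads combined. Theorem 1.3 asserts that the blocks exist; we do not give a near-linear algorithm for finding them.

Some power of $\log n$ is necessary in Theorem 1.1(b), because repeated keys can imitate biases. Appendix A gives the example. We have not optimised this power, and we do not know whether the dependence on $R$ can be removed. The best constant in the planar inequality $1-\sigma_2\le CF$ is also open.

## A The extremal examples

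**Proof of Theorem 1.2.** Each construction has a row-stochastic model matrix $A^\circ$ such that, for large $n$,

$$\big\|\big(\sqrt{A^\circ_{ij}}\big)\big\|_{\rm op}=O(1),\qquad \tfrac12A^\circ_{ij}\le A_{ij}\le2A^\circ_{ij}+e^{-n/2}. \tag{10}$$

These bounds give $F=O(1/n)$, and hence $\nu_j=O(1/n)$. For a function $f$ on the keys, let $Q(f)$ be the sum of its variances under the rows of $A^\circ$. Then
$$\|f\|_\nu^2-\|Af\|_\mu^2=\frac1m\sum_i\operatorname{Var}_{A_i}f\ge\frac{Q(f)}{2m}.$$
Thus, if $Q(f)\ge\lambda\sum_jf_j^2$ on a subspace of codimension $r-1$, the min–max principle gives $1-\sigma_r\ge c\lambda$.

*Dimensions one and two.* Take keys $k\in\{1,\dots,L\}^d$ with biases $-n|k|^2/2$. For each grid edge $\{k,k'\}$, use the query $n(k+k')/2$. Its two ends tie, and every other key scores at least $n/2$ lower. The model row puts weight $1/2$ on each end, so (10) holds.

The form $4Q$ is the grid Laplacian. Its eigenvalues are $\sum_{a=1}^d4\sin^2(\pi t_a/(2L))$ for $0\le t_a<L$. For $r\ge2$, the $r$th smallest is at least $c(r/n)^{2/d}$. This proves (a).

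*Dimension three.* Use the keys
$$k_{ab}=\big(a,\ b,\ -(a^2+n^{-3}b^2)/2\big),\qquad1\le a\le(r-1)L,\quad1\le b\le L^2 .$$
Up to a term independent of the key, the query $\beta(x,n^{-3}y,1)$ has score
$$-\tfrac12\beta(a-x)^2-\tfrac12\beta n^{-3}(b-y)^2 .$$
Call the keys with a fixed $a$ a *line*, and divide the lines into $r-1$ consecutive bands of $L$ lines each. There are two kinds of query.

- For each line $a$, take $(\beta,x,y)=(n,a,0)$. Scores within that line differ by at most $n^{-2/3}$, and the model row is uniform on it.
- For consecutive lines $a,a+1$ in one band and each $b$, take $(\beta,x,y)=(n^4,a+\frac12,b)$. The model row is uniform on $k_{ab}$ and $k_{a+1,b}$.

All other entries of $A$ are at most $e^{-n/2}$. After taking entrywise square roots, the model rows of the first kind are orthonormal, and those of the second kind form a matrix of norm at most $\sqrt2$. Hence (10) holds.

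Suppose $f$ sums to zero on every band. Let $g_a$ and $V_a$ be its mean and variance on line $a$. On one band, the Poincaré inequality for a path and Jensen's inequality give
$$\sum_ag_a^2\le L^2\sum_a(g_a-g_{a+1})^2\le\sum_{a,b}(f_{ab}-f_{a+1,b})^2 .$$
Summing over the bands yields
$$\sum_{a,b}f_{ab}^2=L^2\sum_aV_a+L^2\sum_ag_a^2\le4L^2Q(f).$$
Therefore $1-\sigma_r\ge cL^{-2}\ge c(r/n)^{2/3}$, which proves (b).

*Dimension four.* Take a $3$-regular expander on $\{1,\dots,n\}$ and the keys $(t,t^2,t^3,t^4)$. For an edge $\{a,b\}$, let the query list the nonconstant coefficients of $-n(t-a)^2(t-b)^2$. The two ends tie, and every other key scores at least $n$ lower. Thus (10) holds, with $4Q$ the Laplacian of the expander, and $1-\sigma_2\ge c$.

Every query has fourth coordinate $-n$. The same matrix is therefore three-dimensional attention with biases $-nt^4$. This proves (c). ◀

In the last example, any partition into blocks of $\nu$-mass at most $1/3$ cuts a constant fraction of the expander's edges. It therefore loses a constant fraction of the attention mass.

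Finally, remove the biases from the three-dimensional version by repeating key $t$ exactly $\lceil e^{n(n^4+1-t^4)}\rceil$ times. Rounding changes each weight by a factor $1+O(e^{-n})$, and splitting a key into equal copies preserves both $F$ and the nonzero singular values. The resulting unbiased head has $n'=e^{\Theta(n^5)}$ keys and $\ln R=O(\ln\ln n')$, while
$$(1-\sigma_2)/F^{2/3}\ge cn^{2/3}\ge c(\ln n')^{2/15}.$$
So the factor depending on the number of keys in Theorem 1.1(b) cannot be dropped.
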